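# The Comparative Statics of Composite Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which changes in technology make sorting more positive in every economy when the cost of skill gaps is continuous, increasing, and strictly concave in each direction of mismatch. We give a necessary and sufficient condition. After rescaling and removing a term that does not affect sorting, the added cost must be nondecreasing, and superadditive along the chains of disjoint pairs that the initial technology sorts positively. Lower concavity in the sense of Ross is sufficient, while lower concavity in the sense of Arrow and Pratt is not. Among power costs, every change other than a rescaling makes sorting strictly less positive in some economy with three workers. The analysis rests on showing that optimal assignments in a finite economy form a lattice in the concordance order.

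**JEL-Codes**: C61, C78, J24

## 1 Introduction

In the model of Becker (1973), all supermodular technologies yield positive sorting. Boerma, Tsyvinski, Wang, and Zhang (2025) show that investment against mismatch makes the cost of skill gaps concave. The resulting assignment, which they call composite sorting, varies with both the technology and the distributions of workers and jobs. Their Theorem 5 states that a less concave cost always makes sorting more positive. However, Buklei (2026) gives an example in which an assignment is abandoned and later readopted as the exponent of a power cost rises.

This leaves a basic question unanswered. Which changes in technology do make sorting more positive, whatever the distributions? We answer it for every pair of continuous, increasing, and strictly concave costs, allowing underqualification and overqualification to be priced differently.

Our first result (Theorem 1) shows that reversals are the rule. Suppose that the new cost grows sublinearly and that the initial cost has the same supremum in both directions, as is true for power costs. Unless the two costs are proportional, sorting becomes strictly less positive in some economy with three workers.

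Our second result (Theorem 2) supplies the structure needed for a positive answer. An optimal assignment is determined by the mass of workers who cross each skill level on the way to a harder job. These flows form a lattice, and the total cost is submodular on it.

Our main result (Theorem 3) is the characterization. A change from $c$ to $\hat c$ raises sorting in every economy if and only if
$$\hat c(x,z)=a\,c(x,z)+\lambda(z-x)+e(x,z),\qquad a\ge0,$$
where $e$ is nondecreasing in the gap and has the following property. Whenever $c$ optimally forms disjoint pairs that are mismatched in the same direction, $e$ charges them no more in total than it charges one pair spanning them all. Necessity is the difficult part, because the two costs must be linked by the same $a$ and $\lambda$ in all economies.

The condition is an infinite family of linear inequalities, from which we derive explicit tests. For symmetric costs and a suitably normalized $e\ge0$, the inequality $e(v+w)\ge e(v)+e(w)$ is sufficient, and $e(v+2w)\ge e(v)+e(w)$ is necessary. We obtain closed-form characterizations for shocks that work at every initial technology, and for power costs with a linear component. Finally, we show that checking chains of bounded length is not enough in general.

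**Related Literature.** Anderson and Smith (2024) give general sufficient conditions for sorting to rise in the concordance order. They emphasize that the set of all assignments is not a lattice, and Boerma et al. (2025) show that their conditions fail for concave power costs. Buklei (2026) bounds the number of changes of the optimal matching as the exponent varies. The proof of our Theorem 1 uses a distant job and nearly indifferent neighbors, as his construction does. Holroyd, Janson, and Wästlund (2022) use a related argument to identify the costs whose minimal matchings are scale invariant. To our knowledge, no necessary and sufficient condition for sorting to rise under concave costs has been given.

The absence of intersecting pairs is classical (McCann, 1999), and inequality (2) below is the local matching indicator of Delon, Salomon, and Sobolevski (2012). Our construction of an assignment from a flow extends the excursion coupling of Juillet (2020) and parallels the Bertino copulas (Fredricks and Nelsen, 2002). Gobet and Williams (2016) identify a related lattice of noncrossing permutations. The erosion argument for submodularity is familiar from nonlocal perimeters (Chambolle, Morini, and Ponsiglione, 2012), and the use of submodularity for comparative statics follows Topkis (1978).

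## 2 Model

### 2.1 Environment

Workers have skills $x\in\mathbb R$ and jobs have difficulties $z\in\mathbb R$. An *economy* is a pair of distribution functions $F$ and $G$, with finite supports unless stated otherwise. The measure of underqualification is $H=F-G$.

A *technology* is a pair $c=(c_p,c_u)$ of continuous, increasing, strictly concave functions on $[0,\infty)$ that vanish at zero. The cost of a pair is
$$c(x,z)=\begin{cases}c_p(z-x)&\text{if }z\ge x,\\ c_u(x-z)&\text{if }z<x.\end{cases}$$
We use the same notation for any pair of functions $e=(e_p,e_u)$ that vanish at zero.

A technology is *symmetric* if $c_p=c_u$. It is *sublinear* if $c_j(d)/d\to0$ as $d\to\infty$ for $j=p,u$. The investment model of Boerma et al. (2025) gives $c_j(d)=\inf_{\gamma>0}\{\gamma d+\Psi_j(\gamma)\}$, which is sublinear whenever the investment cost $\Psi_j$ is finite. Its leading case is the power cost $c_j(d)=d^{\zeta_j}/\zeta_j$ with $\zeta_j\in(0,1)$.

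### 2.2 Planning Problem

An assignment $\pi$ is a joint distribution with marginals $F$ and $G$. It is *$c$-optimal* if it minimizes $\int c\,d\pi$. We write $\pi\preceq\hat\pi$ if the joint distribution function of $\hat\pi$ is everywhere at least that of $\pi$. This is the concordance order, and positive sorting is its largest element.

**Definition 1.** The technology $\hat c$ *raises sorting* relative to $c$ if, in every economy and for every $c$-optimal $\pi$, there is a $\hat c$-optimal $\hat\pi$ with $\pi\preceq\hat\pi$.

We use three standard facts.

First, any collection of pairs in the support of an optimal assignment is optimally matched among its own members.

Second, the arcs of optimal pairs do not intersect. Moreover, the support contains no pairs $(x,z)$ and $(x',z')$ with $x<x'\le z<z'$, or with all these inequalities reversed. Otherwise exchanging partners would strictly lower the cost.

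Third, an assignment is optimal if some function $\phi$ satisfies
$$\phi(z)-\phi(x)\le c(x,z)\tag{1}$$
for all workers and jobs, with equality on its pairs. Conversely, every economy has a *potential*: a function that satisfies (1) for all real $x,z$, with equality on the pairs of every optimal assignment. To obtain one, take a dual solution $v_j-w_i\le c(x_i,z_j)$, set $\phi(s)=\min_i\{w_i+c(x_i,s)\}$, and use the triangle inequality for $c$.

## 3 Concavity and Sorting

This section shows that concavity alone does not order assignments.

**Example.** Take three workers and three jobs of equal mass:
$$(x_1,z_1,x_2,z_2,x_3,z_3)=(0,\ 1296,\ 1921,\ 2177,\ 2802,\ 10^6).$$
The first four distances are $6^4,5^4,4^4,5^4$. Under the cost $|z-x|^{1/4}$, positive sorting fills the first two jobs at cost $6+4$. The rotation $(x_2,z_1),(x_3,z_2),(x_1,z_3)$ fills them at cost $5+5$, and every other way of filling them costs more. The distant job is cheapest with $x_3$, so positive sorting is uniquely optimal.

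Under the less concave cost $|z-x|^{1/2}$, positive sorting costs $36+16+\sqrt{997198}>1050.5$. The rotation costs $1050$ and is uniquely optimal. The rank correlation falls from $1$ to $-1/2$.

The same mechanism applies to a large class of technologies.

**Theorem 1.** *Reversal with Three Workers.* Let $c$ and $\hat c$ be technologies. Suppose that $\hat c$ is sublinear and that $\sup c_p=\sup c_u\le\infty$. If $\hat c$ is not a multiple of $c$, there is an economy with three workers and three jobs in which positive sorting is uniquely $c$-optimal and is not $\hat c$-optimal.

The proof is in Appendix A.1. In particular, no change in the exponents $(\zeta_p,\zeta_u)$ raises sorting.

**Discussion.** The example contradicts Theorem 5 of Boerma et al. (2025) as stated. Their lemma on the preservation of positive sorting applies a two-pair optimality inequality to workers and jobs who need not be partners under positive sorting. That step is valid in a layer with two pairs, but can fail with three. The example has no bearing on their other theorems.

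## 4 Characterizing Optimal Sorting

The *flow* of an assignment is $R(s)=\pi\{(x,z):x\le s<z\}$. The mass that crosses $s$ in the opposite direction is $R(s)-H(s)$.

Call a right-continuous step function $R$ with bounded support *feasible* if, for all $s$,
$$R(s)\ge\max\{H(s),0\},\qquad -G\{s\}\le R(s)-R(s-)\le F\{s\},$$
where $F\{s\}$ and $G\{s\}$ are the masses at $s$. Every flow is feasible. The pointwise minimum $R\wedge R'$ and maximum $R\vee R'$ of feasible functions are feasible.

A feasible $R$ defines an assignment $\pi_R$ as follows. For each height $t>0$, give weight $dt$ to the pair $(x,z)$ if $[x,z)$ is a component of $\{R>t\}$, or if $[z,x)$ is a component of $\{R-H>t\}$. Match the remaining workers and jobs in perfect pairs. Let $C(R)=\int c\,d\pi_R$.

**Theorem 2.** *Lattice of Assignments.* Fix a technology and an economy with finite supports.

1. Each feasible $R$ is the flow of the assignment $\pi_R$. Every optimal assignment equals $\pi_R$ for its own flow $R$.
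2. $\pi_{R'}\preceq\pi_R$ if and only if $R\le R'$. The distribution function of $\pi_{R\wedge R'}$ is the pointwise maximum of those of $\pi_R$ and $\pi_{R'}$.
3. $C(R\wedge R')+C(R\vee R')\le C(R)+C(R')$.

Hence the optimal assignments form a distributive lattice in the concordance order.

The proof is in Appendix A.2. The third statement says that crossings of different skill levels are complements. With concave costs, moving a worker across one interval is cheaper when the worker already crosses an adjacent one.

## 5 Comparative Statics

### 5.1 Characterization

A *chain* is a list of pairs $(x_i,z_i)$, $1\le i\le n$, that is either *upward*, with $x_1<z_1<x_2<\dots<x_n<z_n$, or *downward*, with $z_1<x_1<z_2<\dots<z_n<x_n$. Its *gaps* are $d_i=|z_i-x_i|$. Its *spaces* $b_1,\dots,b_{n-1}$ are the distances between consecutive pairs, and its *span* is $L=\sum d_i+\sum b_i$.

A chain is a *$c$-chain* if its pairs are $c$-optimal in the economy with equal masses on its members. Comparison with the rotation that pairs $x_1$ with $z_n$ and $x_{i+1}$ with $z_i$ shows that an upward $c$-chain satisfies
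$$\sum_{i=1}^n c_p(d_i)\le c_p(L)+\sum_{i=1}^{n-1}c_u(b_i).\tag{2}$$
For a downward chain, $p$ and $u$ are interchanged.

**Definition 2.** A pair $e=(e_p,e_u)$ of nondecreasing functions vanishing at zero is *$c$-superadditive* if $\sum_i e_p(d_i)\le e_p(L)$ for every upward $c$-chain and $\sum_i e_u(d_i)\le e_u(L)$ for every downward $c$-chain.

**Theorem 3.** *Changes That Raise Sorting.* For any technologies $c$ and $\hat c$, the following are equivalent.

1. $\hat c$ raises sorting relative to $c$.
2. Every $c$-chain is a $\hat c$-chain.
3. There are $a\ge0$, $\lambda\in\mathbb R$, and a $c$-superadditive $e$ such that
$$\hat c(x,z)=a\,c(x,z)+\lambda(z-x)+e(x,z).\tag{3}$$

When these hold, the conclusion of Definition 1 extends to all distributions $F$ and $G$ with finite first moments.

The proof is in Appendix A.3. We outline its two directions.

For sufficiency, the term $\lambda(z-x)$ has the same integral under all assignments. Raising the flow above a $c$-optimal flow replaces chains of pairs by pairs that span them. This lowers neither the initial cost nor the added cost $e$. Submodularity then gives a new optimum whose flow lies below the old one.

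For necessity, inequality (2) for $\hat c$ charges for the spaces $b_i$, whereas Definition 2 does not. We remove this charge by filling each space with many short pairs, arranged so that the chain remains $c$-optimal. A telescoping argument shows that the filling can be chosen to have an added cost of at most zero in the limit, with the same $a$ and $\lambda$ for all spaces in all chains.

### 5.2 Explicit Conditions

Nonnegative superadditive functions are $c$-superadditive for every $c$. Sorting therefore rises whenever $\hat c_j-ac_j$ is nondecreasing and convex for $j=p,u$, with a common $a>0$. For smooth costs with $c_j''<0$, this reads
$$\frac{\hat c_j''(d)}{c_j''(d)}\le a\le\frac{\hat c_j'(d)}{c_j'(d)}\qquad\text{for all }d>0.$$
This is the comparison of concavity introduced by Ross (1981). The Arrow–Pratt comparison only orders the two ratios at each $d$ separately. The conclusion sought by Boerma et al. (2025) thus holds when concavity is compared in the sense of Ross.

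The remaining results are proved in Appendix A.4. For symmetric costs we drop subscripts.

**Corollary 1.** *Symmetric Costs.* For symmetric technologies, $\hat c$ raises sorting relative to $c$ if and only if $a=\lim_{d\downarrow0}\hat c(d)/c(d)$ exists, is finite, and $e=\hat c-ac$ is $c$-superadditive. In particular, $e\ge0$ is necessary. Given $e\ge0$:

- it is sufficient that $e(v+w)\ge e(v)+e(w)$ for all $v,w>0$;
- it is necessary that $e(v+2w)\ge e(v)+e(w)$ for all $v,w>0$.

Ordinary superadditivity is the exact condition when the initial technology is unknown.

**Corollary 2.** *Shocks That Always Raise Sorting.* Let $e$ be a difference of two technologies. Then $c+e$ raises sorting relative to $c$ whenever both are technologies if and only if, for some $\lambda$, the functions $e_p(d)-\lambda d$ and $e_u(d)+\lambda d$ are nonnegative and superadditive.

Next, add to the power cost a linear loss that investment cannot reduce.

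**Corollary 3.** *Power Costs with a Linear Component.* Let $c_j(d)=B_jd^{\zeta_j}+\gamma_jd$ with $B_j>0$, $\zeta_j\in(0,1)$, and $\gamma_j\ge0$, and let $\hat c$ have the same form. Then $\hat c$ raises sorting if and only if, for some $a>0$,
$$\hat\zeta_j=\zeta_j,\quad \hat B_j=aB_j\quad(j=p,u),\qquad \hat\gamma_p+\hat\gamma_u\ge a(\gamma_p+\gamma_u).$$

In this family, only the relative weight of the linear loss has an unambiguous effect on sorting.

**Discussion.** For a given technology, ordinary superadditivity is not necessary. Let $c_p(d)=\sqrt d$ and $c_u(d)=1-\exp(-d)$. Set $e_u=0$ and $e_p(d)=k(\max\{\sqrt d-1,0\})$, where $k(y)=y-\ln(1+y)$. Differentiation shows that $\hat c=c+e$ is a technology. Applying (2) to the pairs of an upward chain with $d_i>1$, if there are any, gives $\sum(\sqrt{d_i}-1)\le\sqrt L-1$. Since $k$ is increasing and convex with $k(0)=0$, the shock is $c$-superadditive, and $\hat c$ raises sorting.

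Both costs are sublinear. A nonnegative superadditive remainder in (3) would therefore vanish, and the costs would be proportional, which they are not. The example also shows why Theorem 1 assumes equal suprema.

Finally, the second condition of Theorem 3 cannot be restricted to chains of bounded length.

**Proposition 1.** *Long Chains.* For $\zeta\in(0,1)$, consider the symmetric technologies
$$c(d)=(1-\exp(-d))^\zeta,\qquad \hat c(d)=1-\exp(-d)+d/2.$$
Every $c$-chain with at most $1+2^{\zeta/(1-\zeta)}$ pairs is a $\hat c$-chain, but $\hat c$ does not raise sorting.

At $\zeta=0.95$, positive sorting breaks down in some chain, and every such chain has more than half a million workers.

## 6 Conclusion

We characterize the changes between strictly concave technologies that make composite sorting more positive in every economy. The deciding property is how the added cost prices one long gap against several short ones. An additional linear loss and a reduction of concavity in the sense of Ross both raise sorting. A change in the exponents of a power cost does not, so predicting its effect requires information about workers and jobs.

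## Appendix A: Proofs

### A.1 Proof of Theorem 1

Suppose that no such economy exists. Let $M=\sup c_p=\sup c_u$, and define $\kappa_j=\hat c_j\circ c_j^{-1}$ on $(0,M)$.

Consider an upward chain with three pairs, and write $A_i=c_p(d_i)$ and $B_i=c_u(b_i)$ for $i=1,2$. For $y\in(0,M)$ and small $\eta\ge0$, choose
$$(A_1,A_2,B_1,B_2)=(y+\eta,\,y-\eta,\,y,\,y)\quad\text{or}\quad(y,\,y,\,y-\eta,\,y+\eta).$$

There are six ways to fill $z_1$ and $z_2$. Three use only neighbors and cost $A_1+A_2=2y$, $B_1+B_2=2y$, and $A_1+B_2=2y+\eta$. The other three cost strictly more than $2y$ at $\eta=0$, and hence for small $\eta$. The job $z_3$ is strictly cheapest with $x_3$. Positive sorting is therefore uniquely $c$-optimal for every $d_3>0$.

By assumption it is also $\hat c$-optimal. Apply (2) to $\hat c$ and let $d_3\to\infty$. Concavity and sublinearity give $\hat c_p(L)-\hat c_p(d_3)\to0$, so
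$$\kappa_p(A_1)+\kappa_p(A_2)\le\kappa_u(B_1)+\kappa_u(B_2).$$
Taking $\eta=0$ gives $\kappa_p\le\kappa_u$, and downward chains give the reverse inequality. Denote the common function by $\kappa$. The two choices above then yield
$$\kappa(y+\eta)+\kappa(y-\eta)=2\kappa(y)$$
for every $y$ and all small $\eta$.

A continuous function with this property is affine. Indeed, subtract its chord on a compact interval. The leftmost point attaining a positive maximum or a negative minimum would violate the equality. Since $\kappa(0+)=0$, the cost $\hat c$ is a multiple of $c$, a contradiction. ∎

### A.2 Proof of Theorem 2

**Marginals.** Fix $s$ and write $f=F\{s\}$ and $g=G\{s\}$. Let $r$ and $q=r-f+g$ be the jumps of $R$ and $R-H$ at $s$. The mismatched pairs of $\pi_R$ use $r^++q^-$ workers and $r^-+q^+$ jobs at $s$.

The first number is one of $0$, $r$, $f-g-r$, and $f-g$, so feasibility makes it at most $f$. The two numbers differ by $f-g$. The remaining masses are therefore equal and nonnegative. Thus $\pi_R$ is an assignment, and its flow is $R$ by construction.

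**Distribution functions.** For $s\le s'$, the construction gives
$$\pi_R\{x\le s,\ z>s'\}=\min_{[s,s']}R,\qquad \pi_R\{z\le s,\ x>s'\}=\min_{[s,s']}(R-H).\tag{A.1}$$
The joint distribution function is therefore $F(s)-\min_{[s,s']}R$ at $(s,s')$, and $G(s)-\min_{[s,s']}(R-H)$ at $(s',s)$. This proves the second statement.

Now let $\pi$ be optimal with flow $R$. Any two intervals $[x,z)$ of its upward pairs are nested or have disjoint closures. Those that do not contain $[s,s']$ cannot cover it, since the maximal ones among them have disjoint closures and $[s,s']$ is connected. Some point of $[s,s']$ is thus covered only by intervals containing all of $[s,s']$.

It follows that $\pi$ satisfies the first identity in (A.1). Downward pairs give the second. Hence $\pi=\pi_R$.

**Submodularity.** For a finite union $E$ of intervals $[s,s')$ and a function $k$, let $\Phi_k(E)=\sum_Ik(|I|)$, summing over the components of $E$. For any $e=(e_p,e_u)$ vanishing at zero,
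$$\int e\,d\pi_R=\int_0^\infty\Big[\Phi_{e_p}(\{R>t\})+\Phi_{e_u}(\{R-H>t\})\Big]dt.\tag{A.2}$$

If $k(d)=\min\{d,r\}$, then $\Phi_k(E)=|E|-|E_r|$, where $E_r=\{s:[s,s+r]\subset E\}$. We have $(E\cap E')_r=E_r\cap E'_r$ and $(E\cup E')_r\supset E_r\cup E'_r$, so $\Phi_k$ is submodular.

On the finitely many distances in the economy, $c_p$ and $c_u$ agree with nonnegative combinations of such functions. The third statement follows from (A.2). The minimizers of $C$ are therefore closed under $\wedge$ and $\vee$. ∎

### A.3 Proof of Theorem 3

The first statement implies the second because positive sorting is the largest assignment in the concordance order.

#### A.3.1 The third statement implies the first

Let $R$ be a $c$-optimal flow, let $\hat R$ be a $\hat c$-optimal flow, and put $R'=R\vee\hat R$.

Fix $t>0$ and a component $J$ of $\{R'>t\}$. The components of $\{R>t\}$ inside $J$, if any, correspond to pairs in the support of $\pi_R$. They form an upward $c$-chain of span at most $|J|$. Since $e$ is $c$-superadditive, and in particular nonnegative,
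$$\Phi_{e_p}(\{R'>t\})\ge\Phi_{e_p}(\{R>t\}).$$
The same argument applies to $R'-H$ and $R-H$. By (A.2), $\int e\,d\pi_{R'}\ge\int e\,d\pi_R$.

Moreover, $C(R')\ge C(R)$, and $\int(z-x)\,d\pi$ does not depend on $\pi$. Writing $\hat C$ for the total cost under $\hat c$, equation (3) gives $\hat C(R')\ge\hat C(R)$. By Theorem 2,
$$\hat C(R\wedge\hat R)\le\hat C(\hat R)+\hat C(R)-\hat C(R')\le\hat C(\hat R).$$
Thus $\pi_{R\wedge\hat R}$ is $\hat c$-optimal, and $\pi_R\preceq\pi_{R\wedge\hat R}$.

#### A.3.2 The second statement implies the third

By assumption, every $c$-chain satisfies (2) with $\hat c$ in place of $c$.

Let $\Sigma=(-c_p'(0),c_u'(0))$, where either right derivative may be infinite. For $\sigma\in\Sigma$, a *$\sigma$-cell* is a pair of positive numbers $(\alpha,\beta)$ with
$$c_u(\beta)-c_p(\alpha)=\sigma(\alpha+\beta).$$
Its *length* is $h=\alpha+\beta$, and its *rate* is $\tau=(\hat c_u(\beta)-\hat c_p(\alpha))/h$.

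The functions $c_p(\alpha)+\sigma\alpha$ and $c_u(\beta)-\sigma\beta$ vanish at zero and are continuous and strictly increasing near zero. Hence there are arbitrarily short $\sigma$-cells. Let $W^-(\sigma)$ and $W^+(\sigma)$ be the lower and upper limits of their rates as $h\to0$.

**Step 1: Rows of cells.** We claim that if $L>0$ and $-c_p(L)<\sigma L<c_u(L)$, then
$$-\hat c_p(L)\le LW^-(\sigma)\le LW^+(\sigma)\le\hat c_u(L).\tag{A.3}$$
Such a $\sigma$ lies in $\Sigma$ by concavity.

Take a $\sigma$-cell and let $N=\lfloor L/h\rfloor$. For integers $i$, place workers at $ih$ and jobs at $ih+\alpha$. Set
$$\phi(ih)=-\sigma ih,\qquad \phi(ih+\alpha)=-\sigma ih+c_p(\alpha).$$
The *excess* $\phi(z)-\phi(x)-c(x,z)$ of a worker and a job equals
$$c_p(\alpha)-\sigma kh-c_p(\alpha+kh)\quad\text{or}\quad c_u(\beta)+\sigma kh-c_u(\beta+kh),\tag{A.4}$$
according as $z=x+\alpha+kh$ or $z=x-\beta-kh$, with $k\ge0$.

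Both expressions are convex in $k$ and vanish at $k=0$. For short cells, both are negative at $k=N$. They are therefore nonpositive for $0\le k\le N$.

By (1), $N$ consecutive upward pairs with gap $\alpha$ form a $c$-chain, and so do $N$ consecutive downward pairs with gap $\beta$. Applying (2) with $\hat c$ to these chains gives $-\hat c_p(L)\le Nh\tau\le\hat c_u(L)$, which proves (A.3).

Every $\sigma\in\Sigma$ meets the hypothesis for small $L$. Hence $W^\pm$ are finite on $\Sigma$.

**Step 2: A common scale.** We claim that there are $a\ge0$ and $\lambda\in\mathbb R$ such that
$$W^-(\sigma)\le a\sigma-\lambda\le W^+(\sigma)\qquad\text{for all }\sigma\in\Sigma.\tag{A.5}$$

Fix $\sigma'<\sigma$ in $\Sigma$. Work in a neighborhood of zero on which the functions defining $\sigma$-cells and $\sigma'$-cells are strictly increasing. Starting from a small $\beta_0$, choose $\alpha_k$ and $\beta_{k+1}$ successively so that $(\alpha_k,\beta_k)$ is a $\sigma$-cell and $(\alpha_k,\beta_{k+1})$ is a $\sigma'$-cell. This is possible with $0<\beta_{k+1}<\beta_k$, because
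$$0<c_p(\alpha_k)+\sigma'\alpha_k<c_p(\alpha_k)+\sigma\alpha_k=c_u(\beta_k)-\sigma\beta_k<c_u(\beta_k)-\sigma'\beta_k.$$
Both sequences decrease. Their limits satisfy both cell equations and are therefore zero.

Let $S=\sum_k(\alpha_k+\beta_k)$ and $S'=\sum_k(\alpha_k+\beta_{k+1})=S-\beta_0$. Subtracting the cell equations and summing gives
$$(\sigma-\sigma')S=c_u(\beta_0)-\sigma'\beta_0,\qquad(\sigma-\sigma')S'=c_u(\beta_0)-\sigma\beta_0.$$
In particular, the sums are finite.

Let $\bar\tau$ and $\bar\tau'$ be the length-weighted average rates of the two families of cells. By Step 1, all these rates are bounded uniformly for small $\beta_0$. Telescoping under $\hat c$ gives $\hat c_u(\beta_0)=\bar\tau S-\bar\tau'S'$. With $m_0=\beta_0/c_u(\beta_0)$, this becomes
$$(\sigma-\sigma')\frac{\hat c_u(\beta_0)}{c_u(\beta_0)}=\bar\tau(1-\sigma'm_0)-\bar\tau'(1-\sigma m_0).\tag{A.6}$$

As $\beta_0\to0$, we have $m_0\to m:=1/c_u'(0)\in[0,\infty)$. Hence
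$$A:=\limsup_{\beta\downarrow0}\hat c_u(\beta)/c_u(\beta)$$
is finite. Pass to the limit in (A.6) along a sequence that attains $A$ and on which both averages converge. This gives $\tau\in[W^-(\sigma),W^+(\sigma)]$ and $\tau'\in[W^-(\sigma'),W^+(\sigma')]$ with
$$\frac{\tau-A\sigma}{1-\sigma m}=\frac{\tau'-A\sigma'}{1-\sigma'm},$$
where both denominators are positive.

Neither $A$ nor $m$ depends on $\sigma$ or $\sigma'$. The compact intervals
$$\left[\frac{W^-(\sigma)-A\sigma}{1-\sigma m},\ \frac{W^+(\sigma)-A\sigma}{1-\sigma m}\right],\qquad\sigma\in\Sigma,$$
thus intersect pairwise, and so have a common point $-\lambda$. This is (A.5) with $a=A+\lambda m$.

If $m=0$, then $a=A\ge0$. If $m>0$, then $A=m\hat c_u'(0)$, and (A.3) gives $-\lambda\le W^+(0)\le\hat c_u(1)\le\hat c_u'(0)$. Again $a\ge0$.

**Step 3: Nonnegativity.** Define $e$ by (3), that is,
$$e_p(d)=\hat c_p(d)-ac_p(d)-\lambda d,\qquad e_u(d)=\hat c_u(d)-ac_u(d)+\lambda d.$$
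By (A.3) and (A.5), $-\hat c_p(L)\le a\sigma L-\lambda L\le\hat c_u(L)$ whenever $-c_p(L)<\sigma L<c_u(L)$. Letting $\sigma L$ approach either endpoint shows that $e_p\ge0$ and $e_u\ge0$.

Reflecting the line interchanges $p$ and $u$, replaces $W^\pm(\sigma)$ by $-W^\mp(-\sigma)$, and preserves (A.5) with $-\lambda$ in place of $\lambda$. It therefore remains only to treat $e_p$ and upward chains.

**Step 4: Tight chains.** Call an upward $c$-chain with $n\ge2$ *tight* if it has a potential $\phi$ with $\phi(z_n)-\phi(x_1)=c_p(L)$. We show that $\sum e_p(d_i)\le e_p(L)$ for a tight chain.

Put $\theta_i=\phi(z_i)-\phi(x_{i+1})$, so that
$$\sum_{i=1}^{n-1}\theta_i=\sum_{i=1}^nc_p(d_i)-c_p(L).\tag{A.7}$$

Lengthen each space by $\varepsilon>0$, keeping the gaps and the $2n$ values of $\phi$. Inequality (1) is now strict for every ordered pair of distinct points of the chain, except the pairs $(x_i,z_i)$. In particular, $\sigma_i=\theta_i/(b_i+\varepsilon)$ satisfies the hypothesis of Step 1 with length $b_i+\varepsilon$.

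For each $i$, take $\sigma_i$-cells $(\alpha_i,\beta_i)$ whose lengths $h_i$ tend to zero and whose rates tend to $W^-(\sigma_i)$. Let $N_i=\lfloor(b_i+\varepsilon)/h_i\rfloor$. Replace the space from $z_i$ to $x_{i+1}$ by an alternating row of jobs and workers at successive distances
$$\beta_i,\alpha_i,\beta_i,\dots,\alpha_i,\beta_i,$$
with $N_i$ copies of $\alpha_i$, translating the later points as needed.

On the enlarged chain, keep $\phi(x_1)$ fixed. Let $\phi$ rise by the cost $c_p$ across each gap and fall by the cost $c_u$ across each space. Row $i$ has length $N_ih_i+\beta_i\to b_i+\varepsilon$, and $\phi$ falls along it by $\sigma_iN_ih_i+c_u(\beta_i)\to\theta_i$. The positions and values at the original points therefore converge to those of the lengthened chain.

We verify (1) for short cells. Count $z_i$ and $x_{i+1}$ as members of row $i$, and regard $x_1$ and $z_n$ as rows with a single member.

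- Within a row, the excess is given by (A.4) with $k\le N_i$, and is nonpositive.
- For a worker in one row and a job in another, the sign of $z-x$ is fixed. In each row, $\phi$ is affine along the workers and affine along the jobs. The excess is thus convex in each index, and it suffices to check the first and last workers against the first and last jobs.
- Each such extreme pair converges to an ordered pair of distinct original points. Its limiting excess is negative unless the limit is some $(x_i,z_i)$. In that case the pair is $(x_i,z_i)$ itself, and its excess is exactly zero.

The enlarged chain is therefore a $c$-chain. Apply (2) with $\hat c$, let the cells shrink, and use (A.5):
$$\begin{aligned}\sum_i\hat c_p(d_i)&\le\hat c_p\big(L+(n-1)\varepsilon\big)+\sum_i(b_i+\varepsilon)W^-(\sigma_i)\\&\le\hat c_p\big(L+(n-1)\varepsilon\big)+a\sum_i\theta_i-\lambda\sum_i(b_i+\varepsilon).\end{aligned}$$
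Let $\varepsilon\to0$, and substitute (A.7) and $\sum b_i=L-\sum d_i$. The result is $\sum e_p(d_i)\le e_p(L)$.

**Step 5: All chains.** We first show that $e_p$ is nondecreasing. Given $0<v<L$, the expression
$$c_p(L)+c_u(L-v-w)-c_p(v)-c_p(w)$$
is positive at $w=0$ and negative at $w=L-v$. At a zero in between, both matchings of the chain with gaps $v,w$ and span $L$ are optimal. This chain is tight, so $e_p(L)\ge e_p(v)+e_p(w)\ge e_p(v)$.

We now prove $\sum e_p(d_i)\le e_p(L)$ for every upward $c$-chain by induction on $n$. The case $n=1$ is trivial.

For $n\ge2$, shorten the first space while keeping all other consecutive distances fixed. The lengths for which the chain is a $c$-chain form a closed set. This set is bounded away from zero because $c_p(d_1+d_2)<c_p(d_1)+c_p(d_2)$. At its smallest element, another permutation is also optimal, since otherwise the space could be shortened further.

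That permutation pairs some $x_i$ with some $z_j$, $j>i$, and a potential satisfies (1) with equality at this pair. The subchain from $i$ to $j$ is therefore tight. Replace it by the single pair $(x_i,z_j)$. The same potential shows that the result is a $c$-chain with fewer pairs.

By Step 4, the replacement does not lower the sum of $e_p$ over the gaps, and the span is at most $L$. The induction hypothesis and monotonicity complete the proof that $e$ is $c$-superadditive.

#### A.3.3 General distributions

We use two facts for continuous nonnegative costs (Villani, 2009, Theorems 5.10 and 5.20). An optimal assignment with finite cost has cyclically monotone support. A weak limit of optimal assignments with bounded costs is optimal.

Let $F$ and $G$ have finite first moments, and let $\pi$ be $c$-optimal. Take empirical measures $\pi_n$ of $\pi$, supported on its support, that converge weakly and in first moments. Each is $c$-optimal for its own marginals, so there are $\hat c$-optimal $\hat\pi_n\succeq\pi_n$ with the same marginals.

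These measures are tight, and their costs are bounded because $\hat c$ grows at most linearly. A subsequential limit $\hat\pi$ is thus $\hat c$-optimal for $F$ and $G$. The inequalities between distribution functions pass to the limit at continuity points, and then everywhere by right continuity. Hence $\pi\preceq\hat\pi$. ∎

### A.4 Proofs of the Explicit Conditions

**Proof of Corollary 1.** Suppose that $\hat c$ raises sorting. By symmetry, a $0$-cell has $\alpha=\beta$ and rate zero. Hence $\lambda=0$ in (A.5), and $a=A=\limsup_{d\downarrow0}\hat c(d)/c(d)$. Step 3 gives $\hat c\ge ac$, so the limit exists. The equivalence and the sufficient condition follow from Theorem 3.

The chain with gaps $v,w$ and space $w$ is a $c$-chain, because $c(v)\le c(v+2w)$. This gives the necessary condition. ∎

**Proof of Corollary 2.** Sufficiency follows from Theorem 3 with $a=1$. For necessity, take $c$ such that $c$ and $c+e$ are technologies. Given $v,w,b>0$, let
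$$\Delta=c_p(v+w+b)+c_u(b)-c_p(v)-c_p(w).$$
If $\Delta<0$, add $|\Delta|d/b$ to $c_u(d)$. If $\Delta>0$, add $\Delta\min\{d/r,1\}$ to $c_p(d)$, where $r=\min\{v,w\}$. Both $c$ and $c+e$ remain technologies, and now $\Delta=0$.

The chain with gaps $v,w$ and space $b$ is a $c$-chain, and hence a $(c+e)$-chain. Therefore
$$e_p(v+w+b)+e_u(b)\ge e_p(v)+e_p(w).$$
Letting $b\to0$ shows that $e_p$ is superadditive, and the same holds for $e_u$ by reflection. Letting $v,w\to0$ gives $e_p+e_u\ge0$.

If $d$ and $d'$ are positive integer multiples of $\delta$, superadditivity yields
$$\frac{e_p(d)}d+\frac{e_u(d')}{d'}\ge\frac{e_p(\delta)+e_u(\delta)}\delta\ge0.$$
By continuity, the left side is nonnegative for all $d,d'>0$. Take $\lambda=\inf_{d>0}e_p(d)/d$. ∎

**Proof of Corollary 3.** Under the stated restrictions, choose $\lambda$ in (3) so that $e_p=0$. Then $e_u$ is linear and nonnegative, and Theorem 3 applies.

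Conversely, suppose that (3) holds with $e$ being $c$-superadditive. Take a $0$-cell with $c_p(\alpha)=c_u(\beta)=y\to0$. Its length satisfies $h=o(y)$. By (A.4), rows of $\lfloor1/h\rfloor$ such cells are $c$-chains in both directions, so $e_p(\alpha)$ and $e_u(\beta)$ are $O(h)$. Thus
$$\hat c_p(\alpha)=ay+O(h),\qquad \hat c_u(\beta)=ay+O(h).$$

Both components of $\hat c$ have infinite slope at zero, which rules out $a=0$. Hence $\hat c_j(d)/c_j(d)\to a>0$ as $d\to0$, giving $\hat\zeta_j=\zeta_j$ and $\hat B_j=aB_j$. The remaining restriction is $e_p+e_u\ge0$. ∎

**Proof of Proposition 1.** Let $g(d)=1-\exp(-d)$. Since $\hat c(d)/c(d)\to0$ at zero, raising sorting would require $\hat c(v+2)-\hat c(v)\ge\hat c(1)$ by Corollary 1. The left side tends to $1$ as $v\to\infty$, while $\hat c(1)>1$. So $\hat c$ does not raise sorting.

Take a $c$-chain with the fewest pairs that is not a $\hat c$-chain. By symmetry, assume it is upward. A $\hat c$-optimal permutation is a single $n$-cycle, since otherwise one of its cycles would improve a shorter $c$-chain.

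Its arcs do not intersect. If it pairs $x_1$ with $z_j$, the indices $1,\dots,j$ are matched among themselves, so $j=n$. If it pairs $z_1$ with $x_j$, the indices $2,\dots,j-1$ are matched among themselves, so $j=2$. Continuing shows that the permutation is the rotation. Hence (2) fails for $\hat c$.

It remains to show that this is impossible when $k:=(n-1)^{(1-\zeta)/\zeta}\le2$. Let $A_1\ge\dots\ge A_n$ be the values $g(d_i)$, and put $B_i=g(b_i)$, $Y=g(L)$, and $y=A_2$. Inequality (2) for $c$ reads
$$\sum_{i\ge2}A_i^\zeta\le Y^\zeta-A_1^\zeta+\sum_iB_i^\zeta.$$

Multiply by $y^{1-\zeta}$. For $i\ge2$ we have $A_i\le y^{1-\zeta}A_i^\zeta$. Concavity gives $y^{1-\zeta}(Y^\zeta-A_1^\zeta)\le\zeta(Y-A_1)$. The weighted inequality of arithmetic and geometric means gives
$$y^{1-\zeta}B_i^\zeta\le(1-\zeta)\frac y{n-1}+\zeta kB_i.$$

Since $y\le\sum_{i\ge2}A_i$, these bounds combine to
$$\sum_iA_i\le Y+k\sum_iB_i\le Y+\sum_iB_i+\sum_ib_i,$$
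where the last step uses $k\le2$ and $g(b)\le b$. Adding $\frac12\sum_id_i$ to both sides gives (2) for $\hat c$, a contradiction. ∎
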